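# THE EPICENTER SCHEME FOR THE APEX DUAL: A THRESHOLD BETWEEN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffin, Karney and Prisman proposed to minimize a convex function by repeatedly replacing one vertex of a simplex by its epicenter, so that the simplex stays feasible for the Apex dual. Taking the epicenter to be the centroid, we determine when this works for differentiable convex functions which are smooth near a minimizer with positive definite Hessian. In the plane, the scheme converges linearly from almost every triangle around the minimizer, once that triangle has been shrunk sufficiently. In three or more dimensions, it fails from almost every feasible simplex, however small, provided the third derivative at the minimizer is not zero. Both facts follow from an exact criterion, which compares the order to which the level sets are ellipsoids with a ratio of two Lyapunov exponents. We show that this ratio has order $\log n$ in dimension $n$.

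## 1. Introduction

This paper concerns a bisection method for a differentiable convex function $f$ on $R^n$. A feasible solution of the Apex dual [6], [7] is a simplex such that the gradients at its vertices contain zero in the interior of their convex hull. The authors of [7] suggest inserting the "epicenter" of the simplex and discarding a vertex so as to retain feasibility. They describe this for $n=2$ and regard higher dimensions as a routine extension. The term epicenter is not defined there, and we read it as the centroid.

For $n=1$ the scheme is ordinary bisection. For $n\ge2$ it rests on the assertion that a feasible simplex contains the minimizer $x^*$. This is true for positive definite quadratics but not in general (Example 1). However, every smooth function is nearly quadratic near $x^*$, so it is natural to ask whether the scheme works from a small simplex which does contain $x^*$.

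The answer depends on the dimension. Assume that $f$ is smooth near $x^*$, with positive definite Hessian there. We prove the following.

a) If $n=2$, the scheme converges linearly from almost every triangle containing $x^*$, after that triangle is shrunk sufficiently toward $x^*$.

b) If $n\ge3$ and the third derivative of $f$ at $x^*$ is not zero, the scheme loses $x^*$ from almost every feasible simplex.

c) In general, let $r$ be the degree of the first Taylor term of $f$ which is not a function of the quadratic term. The successful starting simplices have positive measure if and only if $r-1>\rho_n$. The number $\rho_n$ depends only on $n$ and lies between two constant multiples of $\log n$.

The reason is that the simplices flatten as they shrink. The width of a typical one is about the $\rho_n$-th power of its diameter. The feasibility test makes an error of the order of the $(r-1)$-th power of the diameter, and this is harmless only if it is smaller than the width.

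Flattening is well known for the barycentric subdivision of a triangle into six parts. See Bárány, Beardon and Carne [2], Hough [10] and Diaconis and Miclo [5], and see Volkov [15] for other models. We borrow from this work the use of random matrix products and of averaged logarithmic norms. The planar subdivision into three parts which occurs here was used by Beaver and Garrity [3] for a number-theoretic purpose. Our comparison of contraction rates resembles the one in smooth linearization theory [14]. Other multidimensional bisection methods [8], [11], [16] cut and select differently, and a method based on gradient signs and boxes can lose the minimizer even of a quadratic [1]. The version of the scheme in [7] which inserts the apex is a cutting-plane or exchange method, as in [12], [13], and is not treated here. We know of no earlier analysis of the epicenter version.

In Section 2 we formulate the scheme. In Section 3 we define $\rho_n$, and in Section 4 we estimate it. Section 5 contains the convergence results. We close with their consequences for the constrained algorithm of [7].

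## 2. The epicenter scheme

Throughout, $n\ge2$ and $N=n+1$. The function $f$ is convex and differentiable on $R^n$. It has a minimizer $x^*$, near which it is $C^\infty$ and at which its Hessian is positive definite. Thus $x^*$ is the only minimizer. The scheme is affine invariant, so we assume that $x^*=0$ and that the Hessian there is the identity.

A *simplex* is an ordered list $S=[v_1,\dots,v_N]$ of affinely independent points, which we also identify with its convex hull. "Almost every" refers to Lebesgue measure on such lists. We write $S[i]$ for the result of replacing $v_i$ by the centroid of $S$.

We call $S$ *weakly feasible* if
$$\sum w_i\nabla f(v_i)=0\quad\text{for some } w_i\ge0 \text{ with } \sum w_i=1 .$$
We call it *feasible* if zero is interior to the convex hull of these gradients. Up to the order of the vertices, this is the cofactor condition of [7]. The dual value is $\psi=\sum w_i\phi(v_i)$, where $\phi(x)=f(x)-x\cdot\nabla f(x)$.

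A *run* is a sequence $S_0,S_1,\dots$ of weakly feasible simplices in which each $S_{k+1}$ is some $S_k[i]$. By admitting weak feasibility we cover every rule for breaking ties. A run *succeeds* if the diameters tend to zero.

**LEMMA 2.1.** *If $S$ is weakly feasible, then so is some $S[i]$. If $S$ and $S[i]$ are feasible, then no $S[j]$ with $j\ne i$ is weakly feasible.*

PROOF. Consider the linear dependencies among the $N$ old gradients and the new one. They form a space of dimension at least two, which contains $w$. If some old $w_i$ is zero, discard $v_i$. Otherwise, take a dependency $w'$, not proportional to $w$, whose new coordinate is nonnegative. Subtracting $(\min_i w_i'/w_i)w$ gives a nonzero, nonnegative dependency which vanishes at an old index.

Under the second hypothesis the space has dimension two. It is spanned by $w$, which is positive except at the new index, and by a vector $w'$ which is positive except at $i$. Every nonzero, nonnegative dependency is a nonnegative combination of these, and so is positive at $j$. ∎

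**LEMMA 2.2.** *If $0\notin S_k$ for some $k$, then the run does not succeed. Moreover, there is an $\eta>0$ such that, from step $k$ on, all vertices satisfy $f\ge f(0)+\eta$ and all dual values satisfy $\psi\le f(0)-\eta$.*

PROOF. The simplices are nested and $\nabla f$ is continuous. If they shrank to a point, weak feasibility would make that point the minimizer.

Next, $\phi(v)\le f(0)$. Equality means that the tangent plane at $v$ supports $f$ at $0$, so that $\nabla f(v)=0$ and $v=0$. Hence $\phi<f(0)<f$ on the compact set $S_k$. ∎

**EXAMPLE 1.** Let $f(x)=\sum_{j=1}^n(e^{x_j}-x_j)$ with $n=2$. At the points
$$(\log2,-\log3),\qquad(-\log3,\log2),\qquad(-\log3,-\log3)$$
the gradients are $(1,-\frac23)$, $(-\frac23,1)$ and $(-\frac23,-\frac23)$. The weights $\frac25,\frac25,\frac15$ show that the triangle is feasible. Yet $x_1+x_2<0$ at all three vertices, so it does not contain the minimizer.

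Let $f_j$ be the Taylor term of $f$ of degree $j$ at $0$. The *order* $r$ of $f$ is the least $j\ge3$ such that $f_j$ is not constant on the unit sphere, with $r=\infty$ if there is none. Thus $r=3$ exactly when the third derivative at $0$ is not zero.

Let $m$ be an integer with $2\le m\le r-1$. The nonzero terms $f_j$ with $2\le j\le m$ are multiples of even powers of $|x|$. Their gradients add up to $\mu(x)x$, where $\mu(x)=1+O(|x|^2)$ is a scalar. Hence, near $0$,
$$G(x):=\nabla f(x)/\mu(x)=x+\nabla f_{m+1}(x)+O(|x|^{m+1}).\tag{2.1}$$
Since $\mu>0$ near $0$, both kinds of feasibility can be tested there with $G$ in place of $\nabla f$.

## 3. The random subdivision

For almost every simplex $S$ containing $0$, the origin lies on no facet produced by repeated subdivision. There is then a unique sequence
$$T_0=S,\qquad T_k=T_{k-1}[i_k],\qquad 0\in T_k .$$
We call it the *ideal sequence* of $S$. It does not depend on $f$. A run which departs from it loses the origin.

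Fix $S$ up to translation, and let the position of $0$ in it be uniformly distributed. The $N$ pieces of a simplex have equal volume. Hence $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,N\}$. Moreover, given $i_1,\dots,i_k$, the barycentric coordinates of $0$ in $T_k$ are uniform. By Fubini's theorem, events of probability one in this model hold for almost every $S$ containing $0$.

Let $V=\{y\in R^N:\sum y_j=0\}$, let $e_i$ be the $i$-th unit vector, and let $\mathbf 1=(1,\dots,1)$. Define maps of $V$ by
$$M_iy=y-y_i(e_i-\mathbf 1/N),\qquad M_i^{-1}y=y+Ny_i(e_i-\mathbf 1/N).$$
Thus $M_i$ replaces $y_i$ by the mean of the coordinates and then recenters. It is symmetric, its determinant is $1/N$, and
$$|M_iy|^2=|y|^2-(1+1/N)y_i^2,\qquad |M_i^{-1}y|^2=|y|^2+N(N+1)y_i^2.\tag{3.1}$$

The centered values of a linear functional at the vertices of $T_k$ form a vector of $V$, which evolves by $M_{i_1},M_{i_2},\dots$. The diameter $d_k$ and the width $h_k$ of $T_k$ are the largest and smallest ranges of a unit functional. Using symmetry to reverse the order of the inverses, we obtain
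$$d_k\asymp\|M_{i_k}\cdots M_{i_1}\|,\qquad 1/h_k\asymp\|M_{i_k}^{-1}\cdots M_{i_1}^{-1}\|,\tag{3.2}$$
with constants depending only on $S$.

For independent uniform choices from a finite family $B$ of invertible matrices, the theorem of Furstenberg and Kesten [9] says that $k^{-1}\log\|B_{i_k}\cdots B_{i_1}\|$ converges, almost surely and in mean, to a constant $\gamma(B)$. Put
$$\alpha_n=-\gamma(M),\qquad\omega_n=\gamma(M^{-1}),\qquad\rho_n=\omega_n/\alpha_n .$$
Then, almost surely,
$$d_k=e^{-(\alpha_n+o(1))k},\qquad h_k=e^{-(\omega_n+o(1))k}.\tag{3.3}$$
By (3.1), the average of $|M_iy|^2$ over $i$ is at most $(1-1/N)|y|^2$. Jensen's inequality therefore gives
$$\alpha_n\ge 1/(2N).\tag{3.4}$$
In particular, $\rho_n$ is well defined and $d_k\to0$ almost surely.

We shall estimate the exponents by the following standard device.

**LEMMA 3.1.** *Let $B_1,\dots,B_L$ be invertible maps of $V$, and let $\theta>0$. Let $p$ be continuous, positive and positively homogeneous of degree one on $V\setminus\{0\}$. If $\prod_ip(B_iy)\ge\theta\,p(y)^L$ for all $y\neq0$, then $\gamma(B)\ge(\log\theta)/L$. The same holds with both inequalities reversed.*

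PROOF. The increments of $\log p(B_{i_k}\cdots B_{i_1}y)$ are bounded, and the hypothesis bounds their conditional means. Apply the strong law for bounded martingale differences, with $y$ ranging over a basis, and note that $p$ is comparable to the norm. ∎

## 4. Estimates for the critical ratio

We begin with the plane.

**LEMMA 4.1.** $\rho_2<2$.

PROOF. Let $q(y)=\prod_{i=1}^3(|M_iy|^2/|y|^2)$. A unit vector of $V$ satisfies $\sum_{i<j}y_i^2y_j^2=\frac14$, so (3.1) gives
$$q(y)=\tfrac19-\tfrac{64}{27}(y_1y_2y_3)^2 .$$
Thus $q\le\frac19$, with equality only at multiples of permutations of $(1,-1,0)$. But $M_1(1,-1,0)$ is a multiple of $(1,-2,1)$. Hence, for every unit $y$,
$$\prod_{i,j}|M_jM_iy|^2=q(y)^3\prod_iq(M_iy)<9^{-6}.$$
By compactness the maximum is also less than $9^{-6}$. Lemma 3.1, applied to the nine products $M_jM_i$, gives $\alpha_2>\frac13\log3$.

For a $2\times2$ matrix, $\|A^{-1}\|=\|A\|/|\det A|$. Therefore $\omega_2=\log3-\alpha_2<2\alpha_2$. ∎

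Next we bound the exponent of the width.

**LEMMA 4.2.** *For $n\ge2$,*
$$\frac1N\log\Big(1+\frac{N(N+1)}2\Big)\le\omega_n\le\frac{2e-1}N\log(N+1).$$

PROOF. Let $K=N(N+1)$. For the lower bound, by (3.1) and Lemma 3.1, it suffices to show that every unit $y\in V$ satisfies
$$\prod_i(1+Ky_i^2)\ge(1+K/2)^2 .$$
If all $y_i^2\le\frac12$, this follows from the concavity bound $\log(1+Ks)\ge2s\log(1+K/2)$ on $[0,\frac12]$.

Otherwise, say $y_1^2=\frac12+t$ with $t>0$. Then $\sum_{2\le j<l}y_jy_l=t$. By the Cauchy–Schwarz inequality,
$$K^2\sum_{2\le j<l}y_j^2y_l^2\ge K^2t^2\Big/\binom n2\ge2Kt^2 .$$
The product is therefore at least
$$(1+K/2+Kt)(1+K/2-Kt+2Kt^2)=(1+K/2)^2+2Kt^2(1+Kt).$$

For the upper bound, represent $y$ by any $b\in R^N$ whose projection on $V$ is $y$, and let $\sigma=\sum b_j$. We obtain a representative of $M_i^{-1}y$ by changing $b_i$ to $(N+1)b_i-\sigma$. This changes $\sigma$ to $Nb_i$. Put
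$$q=1/\log(N+1)<1,\qquad\Psi=\sum|b_j|^q+|\sigma|^q\ge|y|^q .$$
Since $|\cdot|^q$ is subadditive and $(N+1)^q=e$, the step increases $\Psi$ by at most $(2e-1)|b_i|^q$. Thus the expectation of $\Psi$ grows by a factor of at most $1+(2e-1)/N$ per step. Summing over a basis and using Jensen's inequality, we get $q\omega_n\le(2e-1)/N$. ∎

It remains to show that the diameter does not shrink too quickly. We use three different functions $p$. Each is unchanged when a constant is added to all coordinates, so we may regard $M_i$ simply as replacing $y_i$ by the mean. Let
$$D(y)=\min_t\sum_j|y_j-t| .$$
The minimum is attained at any median. For disjoint index sets $I$ and $J$ of equal size,
$$D(z)\ge\sum_{j\in I}z_j-\sum_{j\in J}z_j.\tag{4.1}$$

**LEMMA 4.3.** *If $n\ge4$, then $\alpha_n\le N^{-1}\log\max(4,N/2)$.*

PROOF. Subtract from $y$ the median nearest to its mean. After scaling, changing sign if necessary, and sorting, we may assume that $D(y)=1$, that $y_1\ge\dots\ge y_N$, and that the mean $c$ is nonnegative.

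Let $\nu=\lfloor N/2\rfloor$. Then $y_\nu\ge0\ge y_{\nu+1}$. If $N$ is odd, $y_{\nu+1}=0$. If $N$ is even and $c>0$, then $y_\nu=0$. The first $\nu$ coordinates add up to $A=(1+Nc)/2$ and the others to $A-1$, so $c\le1/N$.

Put $s=\min(c,y_\nu)$ and $\tau=c-s$. We claim that
$$D(M_iy)\ge\begin{cases}1+\tau-(y_i-s),& i\le\nu,\\ 1+\tau-|y_i|,& i>\nu.\end{cases}$$
Each case follows from (4.1), with these choices.

- If $i\le\nu$, let $I$ and $J$ be the first and the last $\nu$ indices.
- If $i>\nu$ and $\tau>0$, let $I=\{1,\dots,\nu-1,i\}$ and $J=\{\nu+1,\dots,N\}\setminus\{i\}$, with $\nu$ adjoined to $J$ when $N$ is even.
- If $i>\nu$ and $\tau=0$, let $I=\{1,\dots,\nu\}$ and $J=\{\nu+1,\dots,N\}$, with $i$ removed from $J$ when $N$ is odd. When $N$ is even, $c=0$ in this case.

Now apply $(z-a)(z-b)\ge z(z-a-b)$, valid for $a,b\ge0$, repeatedly within each of the two groups. This gives
$$\prod_iD(M_iy)\ge(1+\tau)^{N-2}(1+\tau-A+\nu s)(\tau+A).$$
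Since $A=(1+N(\tau+s))/2$, each factor is affine and positive on the triangle $\tau,s\ge0$, $\tau+s\le1/N$. The product is log-concave, so its minimum is at a corner. The corner values are
$$\tfrac14,\qquad(1+1/N)^{N-1}/N,\qquad\nu/N .$$
The last two are at least $2/N$. Lemma 3.1 completes the proof. ∎

Dimension three needs a finer norm.

**LEMMA 4.4.** $2\alpha_3<\frac14\log11$.

PROOF. For $y\in R^4$ with mean $\bar y$, let
$$p(y)=\max y_j-\min y_j+2D(y)+\sum|y_j-\bar y| .$$
We show that $\prod_ip(M_iy)\ge0.307\,p(y)^4$ on $V$. Since $0.307^{-2}<11$, the result then follows from Lemma 3.1.

By symmetry we may assume that $y_1\ge\dots\ge y_4$ and $y_1+y_4\ge0$. That is,
$$y=a(3,-1,-1,-1)+b(1,0,0,-1)+c(1,1,-1,-1),\qquad a,b,c\ge0 .$$
The functions $p(y)$ and $p(M_iy)$ are linear wherever the forms $y_j$ and $4y_j+y_i$ keep their signs. On our cone, the only forms which change sign are
$$y_2=c-a,\qquad 4y_2+y_1=b+5c-a,\qquad 4y_3+y_1=b-a-3c,$$
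$$4y_2+y_3=3c-5a,\qquad 4y_2+y_4=3c-5a-b .$$
These five planes cut the cone into cells, whose extreme rays are listed below. The last column is $\prod_ip(M_iy)/p(y)^4$, rounded down.

| $y$ | $p(y)$ | $p(M_1y)$ | $p(M_2y)$ | $p(M_3y)$ | $p(M_4y)$ | ratio |
|---|---|---|---|---|---|---|
| (3, −1, −1, −1) | 18 | 4.5 | 19.5 | 19.5 | 19.5 | .317 |
| (1, 0, 0, −1) | 8 | 4.5 | 8 | 8 | 4.5 | .316 |
| (1, 1, −1, −1) | 14 | 11 | 11 | 11 | 11 | .381 |
| (2, 0, −1, −1) | 15 | 7 | 15 | 12.5 | 12.5 | .324 |
| (4, −1, −1, −2) | 26 | 8 | 27.5 | 27.5 | 24 | .317 |
| (8, −2, −3, −3) | 51 | 15 | 54 | 51.5 | 51.5 | .317 |
| (4, 1, −1, −4) | 38 | 23 | 35 | 35 | 23 | .310 |
| (7, 1, −4, −4) | 59 | 32 | 56 | 47 | 47 | .326 |
| (4, 0, −1, −3) | 31 | 15 | 31 | 28.5 | 21.5 | .308 |
| (16, 1, −4, −13) | 131 | 68 | 128 | 119 | 87.5 | .307 |

On each cell, $p(y)$ is linear and the geometric mean of the four $p(M_iy)$ is concave. So the inequality extends from the rays to the cell. ∎

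**LEMMA 4.5.** *There is an absolute constant $C$ with $\alpha_n\le C/N$.*

PROOF. Let $\Phi(y)=\sum_{j<l}|y_j-y_l|^{1/2}$. We apply Lemma 3.1 with $p=\Phi^2$. It suffices to bound $\prod_i\Phi(M_iy)$ below by an absolute positive constant when $y\in V$ and $\Phi(y)=1$.

Put $\Phi_i=\sum_j|y_i-y_j|^{1/2}$ and $H=\sum_j|y_j|^{1/2}$. Then $0\le\Phi_i\le1$ and $\sum\Phi_i=2$. Since $\sum y_j=0$, we have $|y_i|^{1/2}\le H/2$, and so
$$\Phi(M_iy)=1-\Phi_i+H-|y_i|^{1/2}\ge1-\Phi_i+H/2 .$$
If all $\Phi_i\le\frac78$, the concavity of $\log(1-x)$ gives $\prod(1-\Phi_i)\ge8^{-16/7}$.

Suppose instead that $\Phi_1>\frac78$. The pairs not involving the index $1$ contribute less than $\frac18$ to $\Phi$. Hence some $t$ among $y_2,\dots,y_N$ satisfies
$$U:=\sum_{j\ge2}|y_j-t|^{1/2}\le1/(4n).$$
From $y_1-t=-Nt-\sum_{j\ge2}(y_j-t)$ we obtain
$$\tfrac78<\Phi_1\le n|y_1-t|^{1/2}+U\le n(N|t|)^{1/2}+(n+1)U\le n(N|t|)^{1/2}+\tfrac38 .$$
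Therefore
$$H\ge n|t|^{1/2}-U\ge\frac1{2\sqrt N}-\frac1{4n}\ge\frac1{4\sqrt N}.$$

Let $g=1/(8\sqrt N)$. The log-concave function $\prod(1+g-x_i)$ attains its minimum on the polytope $0\le x_i\le1$, $\sum x_i=2$ at a vertex. Thus $\prod_i\Phi(M_iy)\ge g^2(1+g)^{N-2}$. This quantity is positive and tends to infinity with $N$, so its infimum over $N$ is positive. ∎

We can now collect the estimates.

**THEOREM 4.6.** *We have $\rho_2<2$, and $\rho_n\ge2$ for every $n\ge3$. Moreover, for some absolute constant $c_0>0$ and all $n\ge2$,*
$$c_0\log n\le\rho_n\le9\log(n+2).$$

PROOF. The first claim is Lemma 4.1. For $n=3$, Lemmas 4.2 and 4.4 give $2\alpha_3<\frac14\log11\le\omega_3$. For $n\ge4$, combine Lemmas 4.2 and 4.3 with
$$\max(16,N^2/4)\le1+N(N+1)/2 .$$
The logarithmic lower bound follows from Lemmas 4.2 and 4.5. The upper bound follows from Lemma 4.2, (3.4) and $2(2e-1)<9$. ∎

## 5. Convergence results

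To prove failure we need to find very thin needles in the ideal sequence. In the borderline case $m=\rho_n$ we rely on the following result of Bougerol and Picard [4, Lemma 3.4]. If $A_1,A_2,\dots$ are independent, identically distributed matrices with $E\log^+\|A_1\|<\infty$, and $\|A_1\cdots A_k\|\to0$ almost surely, then their top Lyapunov exponent is strictly negative.

**LEMMA 5.1.** *Let $m$ be an integer with $2\le m\le\rho_n$. For almost every $S$ containing $0$, the ideal sequence has a subsequence $[v_1^l,\dots,v_N^l]$, with diameters $\delta_l\to0$, for which the following holds. There are orthogonal unit vectors $u$ and $\xi$, vectors $\xi_l\to\xi$, and numbers $t_i\in(-\frac14,0)\cup(\frac14,1)$ such that, for every $i$,*
$$v_i^l/\delta_l\to t_iu,\qquad\xi_l\cdot v_i^l=o(\delta_l^m).$$

PROOF. Let $B_i=M_i^{\otimes m}\otimes M_i^{-1}$. These matrices are symmetric, and (3.2) gives
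$$\|B_{i_1}\cdots B_{i_k}\|=\|B_{i_k}\cdots B_{i_1}\|\asymp d_k^m/h_k .$$
Their exponent is $\omega_n-m\alpha_n\ge0$. Convergence of these norms to zero is a tail event. By the quoted result it does not have probability one, so it has probability zero. Thus, almost surely, there is an integer $K$ such that the event
$$E_k=\{h_k\le Kd_k^m\}$$
occurs infinitely often.

Let $a,b$ be the endpoints of a longest edge of $T_k$, with ties broken by their labels. For an integer $l\ge1$, let $A_{k,l}$ be the event that both of the following hold.

- The next $l(n-1)$ indices run $l$ times, in increasing order, through the labels of the other $n-1$ vertices.
- In the resulting simplex $T'$, the barycentric coordinate of $0$ at $a$ lies in $[\frac45,\frac9{10}]$.

Given $i_1,\dots,i_k$, this event has a probability $\pi_l>0$ which depends only on $l$ and $n$.

Fix $K$ and $l$, and let $W=\bigcup_{k\ge l}(E_k\cap A_{k,l})$. Since $d_k\to0$, the indices determine the position of $0$. By Lévy's zero-one law, $P(W\mid i_1,\dots,i_k)$ therefore tends almost surely to the indicator of $W$. But this conditional probability is at least $\pi_l$ whenever $k\ge l$ and $E_k$ occurs. Hence, almost surely, there is a $K$ such that for every $l$ some $k\ge l$ satisfies both $E_k$ and $A_{k,l}$. We take the corresponding $T'$ as our $l$-th simplex. It contains the edge $ab$, so $\delta_l=d_k$.

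Let $z=(a+b)/2$ and $\varepsilon_l=((n-1)/N)^l$. The centroid differs from $z$ by $N^{-1}\sum(v-z)$, summed over the other $n-1$ vertices. So, in any seminorm, one pass through these vertices multiplies their greatest distance from $z$ by at most $(n-1)/N$. In particular, in $T'$ they lie within $\varepsilon_l\delta_l$ of $z$.

Let $\beta_a,\beta_b$ be the barycentric coordinates of $0$ in $T'$ at $a,b$. Then $0$ is within $\varepsilon_l\delta_l$ of $a+\theta_l(b-a)$, where
$$\theta_l=\beta_b+\tfrac12(1-\beta_a-\beta_b)\in[\tfrac1{20},\tfrac15].$$
Pass to a subsequence on which the labels of $a,b$ are fixed, $\theta_l\to\theta$, and $u_l=(b-a)/\delta_l\to u$. The first conclusion holds, with the $t_i$ equal to $-\theta$, $1-\theta$ or $\frac12-\theta$.

Finally, let $\zeta$ be a unit vector in whose direction $T_k$ has width $h_k$, and put $\xi_l=\zeta-(\zeta\cdot u_l)u_l$. Since
$$|\zeta\cdot u_l|\le h_k/d_k\le K\delta_l^{m-1}\to0,$$
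a further subsequence of $\xi_l$ tends to a unit vector $\xi$ orthogonal to $u$. The functional $\xi_l$ is constant on $ab$ and varies by at most $2h_k$ on $T_k$. Using the seminorm $|\xi_l\cdot x|$ above, we find that $|\xi_l\cdot(x-z)|\le2\varepsilon_lh_k$ on $T'$. As $0\in T'$, it follows that $|\xi_l\cdot v_i^l|\le4K\varepsilon_l\delta_l^m$. ∎

We are now in a position to prove the criterion.

**THEOREM 5.2.** *Let $f$ be as in Section 2, with order $r\le\infty$.*

*(i) Suppose that $r-1>\rho_n$. For almost every simplex $S$ containing $0$ there is an $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$, the simplex $\varepsilon S$ is feasible and has exactly one run. This run succeeds, and its diameters are $e^{-(\alpha_n+o(1))k}$.*

*(ii) Suppose that $r-1\le\rho_n$. For almost every feasible simplex $S$, every run from $S$ has $0\notin S_k$ for all large $k$. In particular, no such run succeeds.*

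*Thus the starting simplices of successful runs have positive measure if and only if $r-1>\rho_n$.*

PROOF. (i) Choose an integer $m\ge2$ with $\rho_n<m\le r-1$. By (2.1), there is a constant $C_1$ with $|G(x)-x|\le C_1|x|^m$ near $0$.

Let $\ell_k$ be the distance from $0$ to the boundary of $T_k$. Every altitude of $T_k$ is at least $h_k$, so $\ell_k$ is at least $h_k$ times the smallest barycentric coordinate of $0$. That coordinate is less than $k^{-2}$ with probability $O(k^{-2})$. By the Borel–Cantelli lemma, $\ell_k\ge k^{-2}h_k$ for all large $k$, almost surely. Since $m\alpha_n>\omega_n$, (3.3) now gives
$$\sup_kd_k^m/\ell_k<\infty .$$

Hence, if $\varepsilon$ is small enough, $C_1(\varepsilon d_k)^m<\varepsilon\ell_k$ for all $k$ simultaneously. For any unit vector $\xi$, some vertex $v$ of $\varepsilon T_k$ has $\xi\cdot v\ge\varepsilon\ell_k$, and therefore $\xi\cdot G(v)>0$. So every $\varepsilon T_k$ is feasible. By Lemma 2.1 these simplices form the only run from $\varepsilon S$, and (3.3) gives the rate.

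(ii) Put $m=r-1$ and $Q=\nabla f_r$. Let $Z$ be the Borel set of simplices which have an ideal sequence, all of whose terms are weakly feasible. Outside $Z$ and a null set, either $0\notin S$ or every run departs from the ideal sequence. By Lemma 2.2, it suffices to show that $Z$ is null.

Let $S$ satisfy the conclusion of Lemma 5.1. For a rotation $R\in SO(n)$, the ideal sequence of $RS$ is $RT_k$. Put
$$\kappa(R)=R\xi\cdot Q(Ru).$$
Since $f_r$ is not constant on the sphere, $Q$ has a nonzero tangential component at some unit vector. So $\kappa$ is not identically zero. It is real analytic on the connected group $SO(n)$, and hence $\kappa(R)\ne0$ for almost every $R$.

Fix such an $R$, and let
$$\eta_l=R\big(\xi_l-4^{1-m}\kappa\,\delta_l^{m-1}u\big).$$
The polynomial map $Q$ is homogeneous of degree $m$. Thus (2.1) and Lemma 5.1 yield
$$\eta_l\cdot G(Rv_i^l)=\kappa\,\delta_l^m\big(t_i^m-4^{1-m}t_i+o(1)\big).$$
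The polynomial $t(t^{m-1}-4^{1-m})$ is positive for $-\frac14<t<0$ and for $t>\frac14$. Hence, for large $l$, all $N$ gradients lie in one open half space through the origin. That simplex is not weakly feasible, so $RS\notin Z$.

We have shown that, for almost every $S$ containing $0$, $RS\notin Z$ for almost every $R$. The same is trivial if $0\notin S$. Lebesgue measure on simplices is invariant under rotations, so Tonelli's theorem gives
$$|Z|=\int\!\!\int 1_Z(RS)\,dR\,dS=0 .$$

For the last assertion, note in case (i) that some fixed $\varepsilon$ serves for a set of $S$ of positive measure. ∎

Theorems 4.6 and 5.2 together give the results announced in Section 1.

**COROLLARY 5.3.** *Let $f$ be as in Section 2.*

*(a) If $n=2$, conclusion (i) holds.*

*(b) If $n\ge3$ and the third derivative of $f$ at its minimizer is not zero, conclusion (ii) holds.*

*(c) Conclusion (ii) holds whenever $r\le1+c_0\log n$, and conclusion (i) holds whenever $r>1+9\log(n+2)$.*

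**EXAMPLE 2.** The function $\sum(e^{x_j}-x_j)$ of Example 1 has order $3$. The scheme minimizes it from a set of triangles of positive measure, but from almost no tetrahedron. The even function $\sum\cosh x_j$ has order $4$, and the scheme fails on it almost everywhere in every sufficiently high dimension.

## 6. Computational remarks

The constrained algorithm outlined in [7] finds a feasible simplex by a grid or Monte Carlo search. It then fixes the multiplier $\lambda$ and applies the unconstrained iteration to the Lagrangian. When the epicenter is used, Theorem 5.2 applies to this inner iteration whenever the Lagrangian satisfies the assumptions of Section 2.

For instance, consider minimizing $|x|^2$ subject to $e^{x_1}\le\frac12$ in $R^n$, with $n\ge3$. For every $\lambda>0$, including the optimal multiplier $4\log2$, the Lagrangian has order $3$. If the starting simplex is drawn from any probability density on the feasible simplices, the inner iteration fails with probability one. By Lemma 2.2, neither the diameter nor the gap between its upper and lower estimates tends to zero. The duality theorems of [7] are unaffected, and the dual values remain valid lower bounds.

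This failure would go unnoticed in the most natural tests. For a positive definite quadratic, a simplex is feasible exactly when it contains the minimizer in its interior, and (3.3) shows that the scheme succeeds from almost every feasible start in every dimension. In the plane, Corollary 5.3 shows that a random triangle with a density, containing the minimizer and scaled about it by $\varepsilon$, leads to success with probability tending to one as $\varepsilon\to0$.

We have not determined the exact value of any $\rho_n$. In particular, our bounds do not decide whether $\rho_3<3$, that is, whether the scheme can succeed with positive probability in three dimensions on functions of order $4$.
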